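\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mbf}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}

\title{Zero-Error Perfect Secrecy: An Arithmetic Criterion\\ for Binary Eavesdroppers, and Superactivation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is asked when a discrete memoryless wiretap channel can carry one bit with zero error and perfect secrecy, at any blocklength. A necessary and sufficient condition is found for every main channel if the eavesdropper's output is binary. The condition involves the Galois conjugates of the transition probabilities. For one family of channels with four inputs and a parameter $\theta\in(0,1)$, a bit can be sent if and only if $\theta$ is algebraic and all its real conjugates lie in $[0,1]$. Hence no criterion in terms of finitely many entropies exists in general. A second necessary and sufficient condition, which can be checked by linear programming, is found for every eavesdropper if the main channel is deterministic. Finally, two channels with rational transition probabilities are given, neither of which can ever carry such a bit, although one joint use of them does.
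\end{abstract}

\section{Introduction}

Shannon introduced an exact notion of secrecy \cite{Sh49} and an exact notion of reliability \cite{Sh56}. The theory of wiretap channels \cite{Wy,CK} usually relaxes both to asymptotic requirements. Whether secret communication is possible can then be read off from a single channel use, for instance with van Dijk's concavity test \cite{vD}. The same is true for zero-error communication without secrecy, which only requires two inputs with disjoint output sets.

Wiese, Johansson, Oechtering, Papadimitratos, Sandberg and Skoglund \cite{W16} combined zero error with secrecy. They were led to this by the remote estimation of unstable systems, where no decoding error can be tolerated \cite{Na}. Their secrecy requirement is nonstochastic: every observation of the eavesdropper has to be consistent with at least two messages. They characterized positivity of the resulting capacity for injective main channels. They also noticed that, unlike in the classical problems, a secret bit may become possible only at blocklength two. The question of a general criterion was posed in \cite{W19}.

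In this paper we ask their question for secrecy in Shannon's sense. The receiver must never err, and the eavesdropper's observation must be independent of the message. We call such codes perfect. They exist exactly if some unstable scalar system can be tracked with bounded error while the eavesdropper learns nothing at all about it.

We answer the question for all channels whose eavesdropper output is binary. For rational transition probabilities the answer is geometric. For every pair of inputs which the receiver can tell apart, draw the semicircle joining the two probabilities with which the eavesdropper sees a 1. Apart from one boundary case, a perfect code exists if and only if these semicircles have no common point above the axis. For irrational probabilities, a complex version of this test has to be passed by every conjugate of the channel. Thus in one family of channels the capacity is positive at the parameters $1/3$ and $1/\sqrt[3]{2}$, and zero at $1/\sqrt2$ and $1/\pi$. This rules out any counterpart of van Dijk's test.

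We also answer the question for all deterministic main channels, with no restriction on the eavesdropper. Further, we show that the capacity can be superactivated: it can vanish for two channels and be positive for their product. This cannot happen for the zero-error capacity or for the ordinary secrecy capacity of memoryless channels \cite{LPS}. It is known for quantum channels \cite{SY,CCH,ZW} and for wiretap channels with a jammer \cite{BS}, whereas our channels are classical and have no state. We do not determine the value of the capacity when it is positive. A criterion which covers noisy main channels together with arbitrary eavesdroppers remains open.

Examples of perfect codes appear in \cite{Ch}, and null spaces are a standard tool for exact independence, see \cite{RG}. A dependence on rationality is known for the degrees of freedom of Gaussian interference channels \cite{EO}. Our converse applies Lov\'asz's orthogonal representations \cite{Lo} to a conjugate of the channel. The direct part first allows negative probabilities and then removes them with the help of P\'olya's theorem \cite{Po}. Its algebraic step is inspired by classical and quantum Bernoulli factories \cite{MP,DJR,JZS}, which perform arithmetic on the bias of a coin.

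\textit{Outline:} The model is set up in Section 2. The results are stated in Section 3 and proved in Section 4.

\section{Model}

\subsection{Perfect Codes}

Let $\mbf A,\mbf B,\mbf C$ be finite alphabets. A \textit{wiretap channel} $W=(W_B,W_C)$ consists of a stochastic matrix $W_B$ from $\mbf A$ to $\mbf B$, the \textit{main channel}, and a stochastic matrix $W_C$ from $\mbf A$ to $\mbf C$, which leads to the eavesdropper. Both are used without memory. The \textit{product} $W\times W'$ of two wiretap channels takes a pair of inputs and sends them independently through $W$ and $W'$.

Letters $a,a'$ are \textit{distinguishable}, written $a\perp a'$, if $W_B(\cdot|a)$ and $W_B(\cdot|a')$ have disjoint supports. For $x,y\in\mbf A^n$ we write $x\perp y$ if $x_i\perp y_i$ for some $i$. For $X,Y\subset\mbf A^n$ we write $X\perp Y$ if $x\perp y$ for all $x\in X$ and $y\in Y$. The main channel will only matter through $\perp$. Every symmetric irreflexive relation arises from a main channel with rational entries: on input $a$, output a uniformly chosen set $\{a,a'\}$ with $a\not\perp a'$.

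We denote by $v_a:=W_C(\cdot|a)\in\mbb R^{\mbf C}$ the rows of $W_C$ and by $U$ their linear span. For $x\in\mbf A^n$ and $f:\mbf A^n\to\mbb R$ we set
\[
 v_x:=v_{x_1}\otimes\cdots\otimes v_{x_n},\qquad Vf:=\sum_xf(x)v_x\in U^{\otimes n}.
\]
If $f$ is an input distribution, then $Vf$ is the eavesdropper's output distribution.

A \textit{perfect $(M,n)$-code} consists of probability distributions $P_1,\ldots,P_M$ on $\mbf A^n$ such that for all $m\neq m'$
\begin{equation}\label{eq:code}
 \supp P_m\perp\supp P_{m'}\qquad\text{and}\qquad VP_m=VP_{m'}.
\end{equation}
Message $m$ is sent as a sample from $P_m$. The first condition means zero error and the second means perfect secrecy. The \textit{perfect capacity} $C_p(W)$ is the supremum of $(\log_2M)/n$ over all perfect $(M,n)$-codes. It is positive if and only if a perfect $(2,n)$-code exists for some $n$. For $M\geq2$, the supports of a perfect code form a zero-error wiretap code in the sense of \cite{W16}.

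\subsection{Secret Estimation}

As in \cite{W16}, let $\lambda>1$ and $\Omega>0$ and consider the system
\begin{equation}\label{eq:system}
 \xi(k+1)=\lambda\xi(k)+\omega(k),\qquad\xi(0)=0,
\end{equation}
with arbitrary disturbances $|\omega(k)|\leq\Omega/2$. At each time $k\geq1$, a sensor which knows $\xi(0),\ldots,\xi(k)$ and has private randomness chooses one channel input. The receiver computes an estimate $\hat\xi(k)$ from its first $k$ outputs. We call such a scheme \textit{perfect} if it has two properties. First, there is a constant $D$ such that $\sup_k|\xi(k)-\hat\xi(k)|\leq D$ with probability one for every disturbance sequence. Second, the law of the eavesdropper's output sequence does not depend on the disturbance sequence.

\section{Results}

\subsection{Main Results}

An \textit{embedding} of a field into $\mbb C$ is a field homomorphism. It need not be continuous. An algebraic number can be mapped to any root of its minimal polynomial, and a transcendental number to any transcendental number.

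\begin{theorem}\label{thm:binary}
Let $\mbf C=\{0,1\}$ and let $W_B$ be arbitrary. Set $t_a:=W_C(1|a)$ and $F:=\mbb Q(t_a:a\in\mbf A)$. Then $C_p(W)=0$ if and only if at least one of the following holds.
\begin{enumerate}
 \item[(a)] There is a $t_*\in\{\min_at_a,\max_at_a\}$ such that, whenever $a\perp a'$, exactly one of $t_a,t_{a'}$ equals $t_*$.
 \item[(b)] There are an embedding $\sigma:F\to\mbb C$, a $w\in\mbb C$ and an $h>0$ such that
 \[
  (\sigma(t_a)-w)\,\overline{(\sigma(t_{a'})-w)}=-h^2\qquad\text{whenever }a\perp a'.
 \]
\end{enumerate}
\end{theorem}

Condition (b) says that, after conjugation, distinguishable inputs have orthogonal rows for some inner product. This property passes to all blocklengths and contradicts \eqref{eq:code}. The main work lies in the other direction. We show that block coding can add, multiply and divide certain cross ratios of the $t_a$. If these operations ever produce $-1$, one obtains a code with signed weights. If they never do, the field they generate can be ordered, and an ordering yields the embedding in (b).

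Theorem \ref{thm:binary} also covers every $W_C$ of rank two. The rows of such a matrix have the form $(1-t_a)\mu_0+t_a\mu_1$ with distinct distributions $\mu_0,\mu_1$ and $t_a\in[0,1]$, so it has the same perfect codes as a binary channel.

\begin{cor}\label{cor:rational}
If $\mbf C=\{0,1\}$ and all $t_a$ are rational, then (b) holds if and only if some point of the open upper half-plane lies on all the semicircles with endpoints $(t_a,0)$ and $(t_{a'},0)$, where $a\perp a'$.
\end{cor}

Next let the main channel be deterministic. For $\mbf A'\subset\mbf A$ we denote by $\mbf A'_b$ the set of letters of $\mbf A'$ which produce the output $b\in\mbf B$.

\begin{theorem}\label{thm:det}
Let $W_B$ be deterministic and let $W_C$ be arbitrary. Then $C_p(W)>0$ if and only if there are a nonempty $\mbf A'\subset\mbf A$ and numbers $p_a>0$ $(a\in\mbf A')$ such that
\begin{equation}\label{eq:det}
 \sum_{a\in\mbf A'_b}p_av_a\in\spn\{v_a:a\in\mbf A'\setminus\mbf A'_b\}\qquad\text{for every }b\in\mbf B.
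\end{equation}
\end{theorem}

At blocklength one, a perfect code requires two convex hulls to meet. By Theorem \ref{thm:det}, conditions on linear spans take their place when the blocklength is free. The proof shows that they can be checked with at most $|\mbf A||\mbf B|$ linear programs.

\begin{theorem}\label{thm:super}
There are wiretap channels $W,W'$, each with eight inputs, four eavesdropper outputs and rational transition probabilities, such that
\[
 C_p(W)=C_p(W')=0\qquad\text{and}\qquad C_p(W\times W')\geq1.
\]
\end{theorem}

\subsection{Dependence on Arithmetic}

The embedding in Theorem \ref{thm:binary} already matters for four inputs.

\begin{example}\label{ex:theta}
Let $\mbf A=\{1,2\}\times\{0,1\}$ and $0<\theta<1$. On input $(s,u)$ the receiver obtains two bits, of which the $s$-th equals $u$ and the other is uniformly random. Thus the distinguishable pairs are $(1,0)\perp(1,1)$ and $(2,0)\perp(2,1)$. The eavesdropper obtains one bit, with
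\[
 t_{(1,0)}=0,\qquad t_{(1,1)}=1,\qquad t_{(2,0)}=\tfrac12,\qquad t_{(2,1)}=\theta.
\]
We call this channel $W_\theta$.
\end{example}

\begin{cor}\label{cor:theta}
$C_p(W_\theta)>0$ if and only if $\theta$ is algebraic and every real root of its minimal polynomial lies in $[0,1]$. For each $n$, only finitely many $W_\theta$ have a perfect $(2,n)$-code.
\end{cor}

In particular, $C_p(W_\theta)$ is positive for every rational $\theta$ and zero for almost every $\theta$. The shortest blocklength cannot be bounded in terms of the alphabet sizes.

By a \textit{finite-letter condition} we mean a formula in the transition probabilities which is built from real constants, $+,\times,<,=,\exp,\log$, logical connectives and quantifiers over finitely many real variables. The formula may depend on the alphabet sizes. This includes every comparison of entropy expressions for a bounded number of channel uses, optimized over auxiliary variables with bounded alphabets.

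\begin{cor}\label{cor:finite}
No finite-letter condition is equivalent to $C_p(W)>0$ for all channels with $|\mbf A|=|\mbf B|=4$ and $|\mbf C|=2$.
\end{cor}

The next example shows the kind of identity from which our codes are made.

\begin{example}
Take $W_{1/3}$ and name the letters by their values $t_a$. The sets $\{(\frac13,1),(1,\frac13)\}$ and $\{(\frac12,\frac12),(0,0)\}$ are distinguishable, and
\[
 3v_{(1/3,1)}+3v_{(1,1/3)}=8v_{(1/2,1/2)}-2v_{(0,0)}.
\]
Up to normalization this would be a perfect code, were it not for one negative weight. Lemma \ref{lem:sign} below turns a sufficient supply of such identities into a genuine code.
\end{example}

\subsection{Estimation}

The results carry over to the estimation problem by the usual separation argument \cite{Na,W16}.

\begin{lem}\label{lem:est}
A perfect scheme for \eqref{eq:system} exists if $C_p(W)>\log_2\lambda$, and only if $C_p(W)\geq\log_2\lambda$.
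\end{lem}

Thus, for the channels they cover, Theorems \ref{thm:binary} and \ref{thm:det} decide whether a perfect scheme exists for any $\lambda>1$. Neither channel from Theorem \ref{thm:super} admits such a scheme, while their product does for all $1<\lambda<2$.

\section{Proofs}

Theorem \ref{thm:binary} is proved in the first four subsections. Subsection \ref{sub:conv} contains two converse lemmas and Subsection \ref{sub:sign} a coding lemma. All three hold for arbitrary wiretap channels. The algebraic step is carried out in Subsection \ref{sub:arith}, and the parts are put together in Subsection \ref{sub:direct}. The last three subsections treat the remaining results.

\subsection{Proof of Theorem \ref{thm:binary}: Converse}\label{sub:conv}

The first lemma is a linear version of the elimination procedure in \cite{W16}.

\begin{lem}\label{lem:elim}
Assume that for every nonempty $\mbf A'\subset\mbf A$ there is a linear functional $\varphi$ on $U$ such that $\varphi(v_a)\geq0$ for all $a\in\mbf A'$, and $\{a\in\mbf A':\varphi(v_a)>0\}$ is nonempty and contains no distinguishable pair. Then $C_p(W)=0$.
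\end{lem}

\begin{proof}
Suppose that $P_1,P_2$ is a perfect code and let $X_0$ be the union of the two supports. For $i=1,\ldots,n$ let $\varphi_i$ be the functional belonging to $\{x_i:x\in X_{i-1}\}$ and set $X_i:=\{x\in X_{i-1}:\varphi_i(v_{x_i})>0\}$. Then $X_n\neq\varnothing$. The functional $\varphi_1\otimes\cdots\otimes\varphi_n$ is positive on $v_x$ for $x\in X_n$ and vanishes for $x\in X_0\setminus X_n$. Since $VP_1=VP_2$, the set $X_n$ meets both supports. But no two of its words are distinguishable.
\end{proof}

\begin{lem}\label{lem:conj}
Let $\sigma$ be an embedding into $\mbb C$ of the field generated by the entries of $W_C$. Assume that, for some Hermitian inner product on $\mbb C^{\mbf C}$, the vectors $\sigma(v_a)$ and $\sigma(v_{a'})$ are orthogonal whenever $a\perp a'$. Then $C_p(W)=0$.
\end{lem}

\begin{proof}
Let $X\perp Y$. The families $(\sigma(v_x))_{x\in X}$ and $(\sigma(v_y))_{y\in Y}$ are orthogonal to each other for the tensor power of the inner product. So the rank of their union is the sum of their ranks. Ranks are determined by the vanishing of minors and hence are not changed by $\sigma$. Therefore the spans of $(v_x)_{x\in X}$ and $(v_y)_{y\in Y}$ only meet in $0$, which excludes \eqref{eq:code}.
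\end{proof}

Now let $\mbf C=\{0,1\}$, so that $v_a=(1-t_a,t_a)$. If (a) holds, Lemma \ref{lem:elim} applies. If $t_a=t_*$ throughout $\mbf A'$, take $\varphi(v_a)=1$. Otherwise take $\varphi(v_a)=|t_a-t_*|$, which is linear because $t_*$ is extreme.

For (b), write $\Sigma u:=u_0+u_1$ for $u=(u_0,u_1)\in\mbb C^2$. By completing the square, the inner products on $\mbb C^2$ are the positive multiples of the forms
\[
 \langle u,u'\rangle=(u_1-w\Sigma u)\overline{(u_1'-w\Sigma u')}+h^2\,\Sigma u\,\overline{\Sigma u'},\qquad w\in\mbb C,\ h>0.
\]
Hence (b) is equivalent to the existence of an embedding and an inner product as in Lemma \ref{lem:conj}. Thus each of (a) and (b) implies $C_p(W)=0$.

\subsection{Proof of Theorem \ref{thm:binary}: Removing Signs}\label{sub:sign}

We call $u,u'\in U^{\otimes m}$ \textit{separated} if there are sets $X\perp Y$ in $\mbf A^m$, their \textit{carriers}, with
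\[
 u\in\spn\{v_x:x\in X\},\qquad u'\in\spn\{v_y:y\in Y\}.
\]
A vector which is separated from itself is \textit{ambiguous}. A vector is \textit{realizable} if it equals $Vf$ for some $f\geq0$. A \textit{positive functional} is a nonzero $\varphi\in U^*$ with $\varphi(v_a)\geq0$ for all $a$. For $z\in U^{\otimes m}$ we abbreviate $\varphi^{\otimes m}(z)$ to $\varphi(z)$.

\begin{lem}\label{lem:sign}
$C_p(W)>0$ if both of the following hold.
\begin{enumerate}
 \item[(S1)] There are distributions $Q_0,Q_1$ on some $\mbf A^k$ with $\supp Q_0\perp\supp Q_1$ and an $\varepsilon\in(0,1)$ such that $VQ_0-\varepsilon VQ_1$ and $VQ_1-\varepsilon VQ_0$ are realizable.
 \item[(S2)] For every positive functional $\varphi$ there is an ambiguous $z$ with $\varphi(z)\neq0$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{Step 1: signed codes with a positive sum.} Let $\mc I_n$ be the span of the ambiguous vectors in $U^{\otimes n}$. It is invariant under permutations of the factors, and $\mc I_n\otimes U\subset\mc I_{n+1}$. We claim that $Vp\in\mc I_n$ for some $n$ and some everywhere positive function $p$ on $\mbf A^n$.

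Identify $U^*$ with a subspace of $\mbb R^{\mbf A}$ through $\varphi\mapsto(\varphi(v_a))_a$, and let $\Delta$ be its intersection with the probability simplex. By (S2) and compactness, there are finitely many ambiguous $z_i\in U^{\otimes m_i}$ such that no $\varphi\in\Delta$ vanishes on all of them. With $e:=\sum_av_a$ and $r:=2\max_im_i$, set
\[
 z:=\sum_iz_i\otimes z_i\otimes e^{\otimes(r-2m_i)}\in\mc I_r.
\]
The form $\varphi\mapsto\varphi(z)$ has degree $r$ and is positive on $\Delta$. Extend it to a form in $y\in\mbb R^{\mbf A}$ and add a large multiple of $\operatorname{dist}(y,U^*)^2(\sum_ay_a)^{r-2}$. By compactness, the resulting form $H$ is positive on the whole simplex.

P\'olya's theorem \cite{Po} states that for such an $H$ and large $n$, every monomial of degree $n$ has a positive coefficient in $(\sum_ay_a)^{n-r}H(y)$. So this polynomial equals $\sum_xp(x)y_{x_1}\cdots y_{x_n}$ for a positive and permutation invariant $p$. A symmetric tensor in $U^{\otimes n}$ is determined by the form it induces on $U^*$. Hence $Vp$ is the symmetrization of $z\otimes e^{\otimes(n-r)}$, which proves the claim.

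Consequently there are real functions $f_l,g_l$ on $\mbf A^n$ with $\sum_lVf_l=Vp$ and
\begin{equation}\label{eq:signed}
 Vf_l=Vg_l,\qquad\supp f_l\perp\supp g_l.
\end{equation}
The two pairs $(p-\sum_lf_l,0)$ and $(0,p-\sum_lg_l)$ also satisfy \eqref{eq:signed}. After adding them to the list, we have $L$ pairs with
\begin{equation}\label{eq:sum}
 \sum_{l=1}^Lf_l=\sum_{l=1}^Lg_l=p>0.
\end{equation}

\textit{Step 2: $\varepsilon$ can be taken arbitrarily close to $1$.} Let $q_i:=VQ_i$, $s:=q_0+q_1$ and $d:=q_0-q_1$. By (S1), the vectors $s\pm\gamma d$ are realizable for $\gamma:=(1+\varepsilon)/(1-\varepsilon)>1$. Average their $j$-fold tensor products over all sign sequences of a given parity. This shows that $s^{\otimes j}\pm\gamma^jd^{\otimes j}$ are realizable. Now let $Q_0'$ and $Q_1'$ be the averages of $Q_{i_1}\otimes\cdots\otimes Q_{i_j}$ over the even and the odd strings, respectively. Their supports are distinguishable, and their images under $V$ are $2^{-j}(s^{\otimes j}\pm d^{\otimes j})$. So they satisfy (S1) with $\varepsilon'=(\gamma^j-1)/(\gamma^j+1)$, which tends to 1.

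\textit{Step 3: a suffix which absorbs the negative weights.} Consider words made of $L$ blocks from $\mbf A^k$. We say that such a word is \textit{confined to} $J\subset\{1,\ldots,L\}$ if some block with index in $J$ lies in $\supp Q_1$ and all blocks with index outside $J$ lie in $\supp Q_0$. Words confined to disjoint sets are distinguishable.

Let $\eta_l$ be the tensor product with $q_1$ in position $l$ and $q_0$ elsewhere. Let $\eta_{ll'}$ be the one with $q_1$ in the two positions $l\neq l'$. Then
\[
 \eta_l-\varepsilon^2\eta_{l'}=(\eta_l-\varepsilon\eta_{ll'})+\varepsilon(\eta_{ll'}-\varepsilon\eta_{l'}).
\]
The first bracket has the factors $q_1$ and $q_0-\varepsilon q_1$ in positions $l$ and $l'$. The second has the factors $q_1-\varepsilon q_0$ and $q_1$ there. So $\eta_l-\varepsilon^2\eta_{l'}$ can be realized on words confined to $\{l,l'\}$.

For $u\in\mbb R^L$, let $u^+$ and $u^-$ be the sums of the absolute values of its positive and its negative entries. If $u^+>0$ and $u^-\leq\varepsilon^2u^+$, then
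\[
 \sum_lu_l\eta_l=\sum_{u_l>0}\sum_{u_{l'}<0}\frac{u_l|u_{l'}|}{\varepsilon^2u^+}(\eta_l-\varepsilon^2\eta_{l'})+\Bigl(1-\frac{u^-}{\varepsilon^2u^+}\Bigr)\sum_{u_l>0}u_l\eta_l
\]
can be realized on words confined to $\supp u$. By \eqref{eq:sum} and Step 2, we may assume that this applies to the finitely many vectors $u=(f_l(x))_l$ and $u=(g_l(x))_l$ with $x\in\mbf A^n$. Denote the realizing functions by $P_1(x,\cdot)\geq0$ and $P_2(x,\cdot)\geq0$. As functions on $\mbf A^{n+kL}$, they satisfy
\[
 VP_1=\sum_lVf_l\otimes\eta_l=\sum_lVg_l\otimes\eta_l=VP_2,
\]
and both have total mass $\sum_xp(x)>0$.

Let $(x,x')\in\supp P_1$ and $(y,y')\in\supp P_2$. If $f_l(x)g_l(y)\neq0$ for some $l$, then $x\perp y$ by \eqref{eq:signed}. Otherwise $x'$ and $y'$ are confined to disjoint sets, so $x'\perp y'$. After normalization, $P_1,P_2$ is a perfect code.
\end{proof}

\subsection{Proof of Theorem \ref{thm:binary}: An Ordered Field}\label{sub:arith}

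Throughout this subsection we fix a nonzero $\varphi\in U^*$ which vanishes on all ambiguous vectors. We now allow complex coefficients in the definition of separated vectors. The real and imaginary parts of an ambiguous vector are ambiguous, so $\varphi$ still vanishes on all of them.

Tensor products are carried by products of carriers, and sums by unions. This gives the following rule, in which the carriers of each separated pair are regarded as fixed. Two sums of tensor products are separated if every term of the first and every term of the second have, in some common position, the two members of a separated pair as factors.

Let $\tau\in\mbb C\setminus\{0\}$. A \textit{$\tau$-plane} is a separated pair $(e_0,e_1)$, of any blocklength, such that
\[
 e_0':=e_0+\tau e_1\qquad\text{and}\qquad e_1':=\tau e_0-e_1
\]
are separated as well. Let $\Phi(\tau)\subset\mbb C^2$ be the span of the vectors $(\varphi(e_0),\varphi(e_1))$ over all $\tau$-planes, and define
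\[
 O:=\{\tau^2:\tau\neq0,\ \Phi(\tau)=\mbb C^2\}.
\]
The choice of the square root is irrelevant because $(e_0,-e_1)$ is a $(-\tau)$-plane.

\begin{lem}\label{lem:plane}
$-1\notin O$. If $\tau^2\notin\{0,-1\}$ and $\Phi(\tau)\neq\{0\}$, then $\tau^2\in O$.
\end{lem}

\begin{proof}
If $\tau^2=-1$, then $e_1'=\tau e_0'$ in every $\tau$-plane. So $e_0'$ is ambiguous and $\varphi(e_0)+\tau\varphi(e_1)=0$. Hence $\Phi(\tau)\neq\mbb C^2$.

Now let $\tau^2\neq-1$. If $(e_0,e_1)$ is a $\tau$-plane, then so is $(e_1,-e_0)$. So is $(e_0',e_1')$, since $e_0'+\tau e_1'=(1+\tau^2)e_0$ and $\tau e_0'-e_1'=(1+\tau^2)e_1$. Thus $\Phi(\tau)$ is invariant under
\[
 (y_0,y_1)\mapsto(y_1,-y_0)\qquad\text{and}\qquad(y_0,y_1)\mapsto(y_0+\tau y_1,\tau y_0-y_1).
\]
The invariant lines of the first map are spanned by $(1,\pm\mathrm i)$. The second map sends $(1,\pm\mathrm i)$ to $(1\pm\mathrm i\tau)(1,\mp\mathrm i)\neq0$. Therefore $\Phi(\tau)$ is not a line.
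\end{proof}

\begin{lem}\label{lem:field}
Let $O\neq\varnothing$. Then $O$ is closed under sums, products and inverses, and the subfield $K\subset\mbb C$ generated by $O$ can be ordered.
\end{lem}

\begin{proof}
If $(e_0,e_1)$ is a $\tau$-plane, then $(e_1,e_0)$ is a $(1/\tau)$-plane. So $O$ is closed under inverses. Let $\rho^2,\tau^2\in O$, let $(e_0,e_1)$ be a $\rho$-plane and let $(f_0,f_1)$ be a $\tau$-plane. We combine them in two ways, omitting the sign $\otimes$.

First let $\kappa^2=1+\tau^2$, which is nonzero by Lemma \ref{lem:plane}. The vectors $g_0:=e_0f_1$ and $g_1:=\kappa^{-1}e_1f_0'$ are separated, and
\[
 \tau g_0+\rho\kappa g_1=e_0'f_0'-e_0f_0,\qquad
 \kappa(\rho\kappa g_0-\tau g_1)=\kappa^2e_1'f_1-e_1f_1'.
\]
The right-hand sides are separated by the rule above. Thus $(g_0,g_1)$ is a $(\rho\kappa/\tau)$-plane.

Next let $\rho=\tau$ and $\tau^2\neq1$. The vectors $g_0:=e_0f_0-e_1f_1$ and $g_1:=e_0f_1+e_1f_0$ are separated, and so are
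\[
 (1-\tau^2)g_0+2\tau g_1=e_0'f_0'-e_1'f_1',\qquad
 2\tau g_0-(1-\tau^2)g_1=e_0'f_1'+e_1'f_0'.
\]
Thus $(g_0,g_1)$ is a $(2\tau/(1-\tau^2))$-plane.

In both cases, $(\varphi(g_0),\varphi(g_1))$ is the image of $(\varphi(e_i)\varphi(f_j))_{i,j}$ under a fixed linear map from $\mbb C^2\otimes\mbb C^2$ onto $\mbb C^2$. As the two given planes vary, these arguments span $\Phi(\rho)\otimes\Phi(\tau)=\mbb C^2\otimes\mbb C^2$. We conclude that for $o,o'\in O$
\begin{equation}\label{eq:ops}
 o\Bigl(1+\frac1{o'}\Bigr)\in O,\qquad\text{and}\qquad\frac{4o}{(1-o)^2}\in O\quad\text{if }o\neq1.
\end{equation}

By the first rule and closure under inverses, $O$ is invariant under multiplication by $1+o'$ and under division by $1+1/o'$. Together these amount to multiplication by $o'$. So $O$ is a multiplicative group, and it contains $o+o'=o(1+o'/o)$. In particular $4\in O$. The second rule in \eqref{eq:ops} then gives $(o-o')^2\in O$ for $o\neq o'$.

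The differences $o-o'$ form a ring whose field of fractions is $K$. Hence every nonzero square of $K$ lies in $O$, and so does every nonempty sum of such squares. By Lemma \ref{lem:plane}, $-1$ is not a sum of squares in $K$. By the Artin--Schreier theorem \cite[Ch.~1]{BCR}, every field with this property can be ordered.
\end{proof}

For the rest of this subsection let $\mbf C=\{0,1\}$ and assume that $t_a\neq t_{a'}$ whenever $a\perp a'$. For $a\perp a'$, define the $2\times2$ matrix $S_{aa'}$ by
\[
 S_{aa'}v_a=v_a,\qquad S_{aa'}v_{a'}=-v_{a'}.
\]
These matrices are traceless and have entries in $F$. The set $\mc S$ of all of them is closed under negation. Recall that traceless $2\times2$ matrices satisfy
\begin{equation}\label{eq:anti}
 SS'+S'S=\tr(SS')\,I.
\end{equation}

\begin{lem}\label{lem:eigen}
Let $O\neq\varnothing$. Then every $K$-linear combination $S$ of matrices from $\mc S$ has its eigenvalues in $K$.
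\end{lem}

\begin{proof}
Clear denominators, write the coefficients as differences of elements of $O$, use $\mc S=-\mc S$ and normalize. Thus we may assume that $S=\sum_{j=1}^k\alpha_jS_j$ with $S_j\in\mc S$, $\alpha_j\in O$ and $\sum_j\alpha_j=1$. The eigenvalues are $\pm\mu$, and we may assume $\mu\notin\{0,1,-1\}$. Then $S$ has a basis of eigenvectors. After changing the sign of $\mu$ if necessary, there is a $y$ with $Sy=\mu y$ and $\varphi(y)\neq0$.

We use $k-1$ planes like coins which select the index $j$ with weight $\alpha_j$. For $j<k$ let $\tau_j^2:=\alpha_j/(\alpha_{j+1}+\cdots+\alpha_k)\in O$ and choose a $\tau_j$-plane $(e_0,e_1)$ with $\varphi(e_0')\neq0$. Set
\[
 d_{j,0}:=e_0,\qquad d_{j,1}:=\tau_je_1,\qquad c_j:=e_0',\qquad c_j':=\frac{\tau_j}{1+\tau_j^2}e_1',
\]
as well as $\pi_{j,0}:=1/(1+\tau_j^2)$ and $\pi_{j,1}:=1-\pi_{j,0}$. The pairs $(d_{j,0},d_{j,1})$ and $(c_j,c_j')$ are separated, and
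\begin{equation}\label{eq:coin}
 d_{j,0}=\pi_{j,0}c_j+c_j',\qquad d_{j,1}=\pi_{j,1}c_j-c_j'.
\end{equation}
For $s\in\{0,1\}^{k-1}$ let $d_s:=\bigotimes_jd_{j,s_j}$ and $\pi_s:=\prod_j\pi_{j,s_j}$. Let $j(s)$ be the position of the first 1 in $s$, or $k$ if there is none. By the choice of the $\tau_j$, we have $\sum_{s:j(s)=j}\pi_s=\alpha_j$. Define
\[
 g:=\sum_sd_s\otimes y=c_1\otimes\cdots\otimes c_{k-1}\otimes y,\qquad
 g':=\sum_sd_s\otimes S_{j(s)}y.
\]
Then $\varphi(g)\neq0$.

The vectors $g+g'$ and $g-g'$ are separated. Indeed, terms with different $s$ are separated in one of the first $k-1$ positions. Terms with equal $s$ are separated in the last one, because $y+S_{aa'}y$ is a multiple of $v_a$ and $y-S_{aa'}y$ is a multiple of $v_{a'}$.

The vectors $g$ and $g'-\mu g$ are separated as well. To see this, expand $g'$ using \eqref{eq:coin}. The terms without any factor $c_j'$ add up to $c_1\otimes\cdots\otimes c_{k-1}\otimes Sy=\mu g$. Every other term has a factor $c_j'$ where $g$ has $c_j$.

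Let $\tau^2:=(1-\mu)/(1+\mu)$, which is neither $0$ nor $-1$. For $g_0:=g+g'$ and $g_1:=(g-g')/\tau$ we have
\[
 g_0+\tau g_1=2g,\qquad\tau g_0-g_1=\frac{1+\tau^2}{\tau}(g'-\mu g).
\]
So $(g_0,g_1)$ is a $\tau$-plane on which $\varphi$ does not vanish. Lemma \ref{lem:plane} gives $\tau^2\in O$, and thus $\mu=(1-\tau^2)/(1+\tau^2)\in K$.
\end{proof}

\begin{lem}\label{lem:b}
If there are letters $a_1\perp a_2$ and $a_3\perp a_4$ with four distinct values $t_{a_i}$, then (b) holds.
\end{lem}

\begin{proof}
Write $v_{a_3}=\alpha v_{a_1}+\beta v_{a_2}$ and $v_{a_4}=\gamma v_{a_1}+\delta v_{a_2}$. The four coefficients and $\alpha\delta-\beta\gamma$ are nonzero, so $\tau^2:=-\beta\gamma/(\alpha\delta)\notin\{0,-1\}$. For $(e_0,e_1):=(\alpha v_{a_1},\beta v_{a_2}/\tau)$ we get $e_0'=v_{a_3}$ and $e_1'=-\beta v_{a_4}/(\delta\tau)$. This is a $\tau$-plane which spans $\mbb C^2$. By Lemma \ref{lem:plane}, $O\neq\varnothing$.

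Fix an ordering of $K$, and let $\Gamma$ be the matrix with entries $\frac12\tr(SS')$ for $S,S'\in\mc S$. By Lemma \ref{lem:eigen}, $\frac12\tr S^2$ is a square in $K$ for every $K$-linear combination $S$ of $\mc S$. By polarization the entries of $\Gamma$ lie in $K$, and $\Gamma$ is positive semidefinite over $K$. So its principal minors are nonnegative in the ordering.

Let $F_0\subset F\cap K$ be the field generated by the entries of $\Gamma$. We need an embedding of $F_0$ into $\mbb R$ which preserves the signs of these minors. Write $F_0=\mbb Q(x_1,\ldots,x_r,y)$, where the $x_i$ are algebraically independent and $P(x,y)=0$ for an irreducible rational polynomial $P$. Up to a nonzero square factor, each nonzero principal minor is a polynomial $G_i(x,y)$. The system
\[
 P=0,\qquad\partial P/\partial y\neq0,\qquad G_i>0\quad\text{for all }i
\]
has a solution in an ordered field. By Tarski's transfer principle \cite[Ch.~5]{BCR}, it has one in $\mbb R$. By the implicit function theorem, it has a nearby solution whose first $r$ coordinates are algebraically independent. This solution defines an embedding $\sigma:F_0\to\mbb R$ for which $\sigma(\Gamma)$ is positive semidefinite. Since $F$ is finitely generated, $\sigma$ extends to an embedding $F\to\mbb C$.

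Let $E$ be the real span of the matrices $\sigma(S)$ with $S\in\mc S$. The form $\frac12\tr(RR')$ is real and positive semidefinite on $E$. Suppose that $\tr R^2=0$ for some nonzero $R\in E$. Then $R$ is nilpotent by \eqref{eq:anti}, and $\tr(R\,\sigma(S))=0$ for all $S\in\mc S$ by semidefiniteness. In a basis where $R$ is strictly upper triangular, all $\sigma(S)$ are therefore upper triangular. But $\sigma(S_{a_1a_2})$ and $\sigma(S_{a_3a_4})$ have no common eigenvector, since the four numbers $\sigma(t_{a_i})$ are distinct. So the form is positive definite.

By \eqref{eq:anti}, an orthonormal basis of $E$ consists of anticommuting involutions. These generate a finite group, so by averaging they are unitary for some inner product on $\mbb C^2$. A unitary involution is self-adjoint. Hence all of $E$ is self-adjoint, and the eigenvectors $\sigma(v_a),\sigma(v_{a'})$ of $\sigma(S_{aa'})$ are orthogonal. As noted in Subsection \ref{sub:conv}, this is (b).
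\end{proof}

\subsection{Proof of Theorem \ref{thm:binary}: Direct Part}\label{sub:direct}

Assume that (a) and (b) both fail. If $t_a=t_{a'}$ for some $a\perp a'$, these two letters form a perfect code. So assume that this does not occur, and let $\mc P$ be the family of two-element sets $\{t_a,t_{a'}\}$ with $a\perp a'$. If $|\mc P|\leq1$, then (b) holds with the identity as $\sigma$. Hence $|\mc P|\geq2$. Let $t_-<t_+$ be the smallest and the largest $t_a$, and let $v_-,v_+$ be the corresponding rows. We call a value \textit{inner} if it lies strictly between $t_-$ and $t_+$, and a letter inner if its value is. It suffices to verify the hypotheses of Lemma \ref{lem:sign}.

For (S1), note that the realizable vectors are those with nonnegative coordinates in the product basis formed from $v_-,v_+$. So it is enough to find $Q_0,Q_1$ with distinguishable supports such that all coordinates of $VQ_0$ and $VQ_1$ are positive. If two inner letters are distinguishable, we take their point masses. Otherwise, the failure of (a) for $t_+$ gives letters $a_1\perp a_3$ with $t_{a_1}=t_-$ and $a_3$ inner. Its failure for $t_-$ gives $a_4\perp a_2$ with $t_{a_4}=t_+$ and $a_2$ inner. Then the uniform distributions on
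\[
 \{(a_3,a_1),(a_2,a_4)\}\qquad\text{and}\qquad\{(a_4,a_3),(a_1,a_2)\}
\]
have the required properties. These four words are taken from the code in \cite[Example~1]{W16}.

For (S2), suppose that a positive functional $\varphi$ vanishes on all ambiguous vectors. By Lemma \ref{lem:b}, no two members of $\mc P$ are disjoint. So either all members share a point, or $\mc P$ consists of the three pairs from a set of three points. In the first case the shared point is inner because (a) fails. In the second case the middle point is inner. Either way, there are letters $a_1\perp a_1'$ and $a_2\perp a_2'$ such that $a_1,a_2$ are inner and have the same row $v$, while $v_{a_1'},v_{a_2'}$ is a basis of $U$. The sets
\[
 \{(a_1',a_1),(a_2',a_2)\}\qquad\text{and}\qquad\{(a_2,a_1'),(a_1,a_2')\}
\]
are distinguishable, and their vectors span $U\otimes v$ and $v\otimes U$. Thus $v\otimes v$ is ambiguous. But $\varphi(v)>0$, since $v$ is a combination of $v_-$ and $v_+$ with positive weights. This contradiction establishes (S2) and completes the proof of Theorem \ref{thm:binary}.

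\subsection{Proof of Theorem \ref{thm:det}}

By Stiemke's theorem of the alternative, finitely many vectors have a vanishing linear combination with positive weights unless some functional is nonnegative on all of them and positive on one. We apply this modulo the span in \eqref{eq:det}. It follows that \eqref{eq:det} has no solution for given $\mbf A'$ and $b$ exactly if there is a functional which vanishes on the rows of $\mbf A'\setminus\mbf A'_b$ and is nonnegative, but not identically zero, on those of $\mbf A'_b$. If every nonempty $\mbf A'$ has such a $b$, Lemma \ref{lem:elim} gives $C_p(W)=0$.

This also yields the test. Start with $\mbf A'=\mbf A$. As long as such a functional exists, delete the letters on which it is positive. A letter belonging to a set which satisfies \eqref{eq:det} is never deleted. So the condition holds if and only if some letter remains.

For the direct part we may assume $\mbf A'=\mbf A$. At least two classes $\mbf A_b$ are nonempty. The left-hand sides of \eqref{eq:det} are ambiguous, and a positive functional cannot vanish on all of them. This is (S2). Moreover, \eqref{eq:det} implies that there is a $\delta>0$ such that
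\begin{equation}\label{eq:dom}
 \sum_{a'\perp a}v_{a'}-\delta v_a\quad\text{is realizable for every }a.
\end{equation}

It remains to prove (S1). Identify $\mbf B$ with a subset of a finite field $\mbb F_q$, and let $b(a)$ be the output produced by $a$. We need a two-coloring of $G:=\mbb F_q^r$ in which every point lies on a line where it is the only point of its color. A random coloring fails to have this property with probability at most
\[
 q^r\bigl(1-2^{1-q}\bigr)^{(q^r-1)/(q-1)},
\]
so one exists for large $r$. Give each word $x\in\mbf A^G$ the color of the point $\sum_{g\in G}b(x_g)g$, and let $X_0,X_1$ be the color classes. The receiver can compute the color, so $X_0\perp X_1$.

Let $x\in X_i$ and let $g$ be the direction of the line belonging to its point. Replacing $x_g$ by any letter distinguishable from it gives a word in $X_{1-i}$. So both classes are nonempty, and $\sum_{y\in X_{1-i}}v_y-\delta v_x$ is realizable by \eqref{eq:dom}. Averaging over $x\in X_i$ shows that the uniform distributions on $X_0$ and $X_1$ satisfy (S1) for small $\varepsilon$. Lemma \ref{lem:sign} finishes the proof.

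\subsection{Proof of Theorem \ref{thm:super}}

Both channels have the input alphabet $\{1,2\}\times\{0,1\}^2$ and the same $W_C$. On input $(s,u)$, the eavesdropper obtains $u$ with its $s$-th bit flipped with probability $1/3$. The main channels have exactly the following distinguishable pairs:
\[
 W:\quad(1,u)\perp(2,u')\ \text{ if }u=u',\qquad\qquad
 W':\quad(1,u)\perp(2,u')\ \text{ if }u\neq u'.
\]
Let $N:=\frac13\bigl(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\bigr)$, $N_1:=N\otimes I$ and $N_2:=I\otimes N$. Then $v_{(s,u)}$ is the $u$-th column of $N_s$. The matrices $N_1,N_2$ are symmetric and positive definite, and they commute.

In $W$, every letter is distinguishable from exactly one other letter, and that letter cannot produce its flipped output. Suppose that $P_1,P_2$ is a perfect code and $x\in\supp P_1$. The output in which every letter of $x$ suffers a flip is possible under $P_1$. It cannot be produced by any $y\perp x$, so it is impossible under $P_2$. Hence $C_p(W)=0$.

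For $W'$, use the inner product with matrix $(N_1N_2)^{-1}$. Since $N_1(N_1N_2)^{-1}N_2=I$, the rows $v_{(1,u)}$ and $v_{(2,u')}$ are orthogonal for $u\neq u'$. Lemma \ref{lem:conj} gives $C_p(W')=0$.

For the product, choose $u$ uniformly at random. Send $((1,u),(2,u))$ for the first message and $((2,u),(1,u))$ for the second. Codewords of different messages are distinguished by $W$ if their values of $u$ agree, and by $W'$ otherwise. Written as $4\times4$ matrices, the eavesdropper's two output distributions are $\frac14N_1N_2$ and $\frac14N_2N_1$, which are equal. So this is a perfect $(2,1)$-code.

\subsection{Proofs of the Corollaries and of Lemma \ref{lem:est}}

For Corollary \ref{cor:rational}, the only embedding of $\mbb Q$ is the identity. Taking real parts in (b) shows that $(w,h^2)$ can be replaced by $(\operatorname{Re}w,h^2+(\operatorname{Im}w)^2)$. For real $w$, the equation $(t_a-w)(t_{a'}-w)=-h^2$ says that $(w,h)$ lies on the semicircle.

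For Corollary \ref{cor:theta}, condition (a) fails because $1/2$ and $\theta$ are inner. The rows of the first distinguishable pair are the unit vectors. So an inner product as in Lemma \ref{lem:conj} must be diagonal, say with weights $c_0,c_1>0$. The conjugated rows of the second pair are orthogonal if and only if
\[
 c_0(1-\sigma(\theta))+c_1\sigma(\theta)=0.
\]
Such weights exist exactly if $\sigma(\theta)$ is real and lies outside $[0,1]$. An embedding with this property exists for every transcendental $\theta$. For algebraic $\theta$ it exists if and only if the minimal polynomial has a real root outside $[0,1]$. Theorem \ref{thm:binary} now gives the first claim. For fixed $n$, the set of $\theta$ for which \eqref{eq:code} has a solution with $M=2$ is semialgebraic. Being countable, it is finite.

For Corollary \ref{cor:finite}, Wilkie's theorem \cite{Wi} implies that every subset of $\mbb R$ definable in the ordered real field with exponentiation is a finite union of points and intervals. The set of $\theta$ with $C_p(W_\theta)>0$ is countably infinite, so it is not of this form.

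Finally we prove Lemma \ref{lem:est}. If $C_p(W)>\log_2\lambda$, take a perfect $(M,n)$-code with $M>\lambda^n$. The quantizer of \cite[Section~4]{W16} causally produces indices $m_j\in\{1,\ldots,M\}$ such that $m_1,\ldots,m_j$ determine $\xi(jn)$ up to a uniformly bounded error. Send a fresh sample from $P_{m_j}$ during the $n$ steps after time $jn$. The receiver has to extrapolate over at most $2n$ steps, so its error stays bounded. The eavesdropper sees independent blocks with distribution $VP_1$.

Conversely, let a perfect scheme be given. The possible states at time $n$ fill an interval of length $\Omega(\lambda^n-1)/(\lambda-1)$. So for some $c>0$ independent of $n$, there are at least $c\lambda^n$ trajectories whose states at time $n$ are more than $2D$ apart. The laws of the first $n$ channel inputs under these trajectories form a perfect code. Letting $n\to\infty$ gives $C_p(W)\geq\log_2\lambda$.

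\end{document}
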